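# Many-to-One Interference Channels With Many Users and Quantized Cross Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under very strong interference, scaled lattice codes give every user of a Gaussian many-to-one channel its single-user capacity, provided that the transmitters know their cross gains. We ask how many bits of this knowledge are needed. We study the real channel without cognitive messages, at fixed power, with $K\to\infty$ interferers having a common direct gain and a common rate. The cross gains are constant in time, lie in $[b,b+\Delta]$, and are described jointly with $B$ bits per user.

For a fixed interval, time division is asymptotically optimal if $B-\frac12\log_2K\to-\infty$, while very strong interference is asymptotically harmless if $B-\frac12\log_2K\to+\infty$. For $\Delta\to0$ and $B\to\infty$, we find the exact limiting capacity region in the transition window when $b\to\infty$ and $b\Delta\le1$, and in part also for fixed $b$. The converses cover all descriptions of the gains and all codes.

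## I. Introduction

In a many-to-one channel, one receiver hears $K$ interferers and the other receivers hear none. Lattice codes suit this channel because the receiver can remove the total interference without decoding the individual messages [2], [3], [4]. Zhu and Gastpar [1] scale the lattice of each user according to its cross gain. For power $P$ and direct gain $h$, their scheme gives every user its single-user capacity when all cross gains are at least $b$, where

$$b^2\ge \frac{(1+P)(1+h^2P)}{P}. \tag{1}$$

This condition does not involve $K$.

The scaling requires knowledge of the cross gains. If each gain is off by $\delta$, interference of power $K\delta^2P$ remains unaligned, which suggests that $\frac12\log_2K$ bits per gain are needed. This calculation concerns only one scheme, however. The residual is made of codewords, and a better receiver might exploit their structure. Moreover, a lattice code that works for one gain vector also works for distant ones, such as those obtained by multiplying the gains by integers. A good description might therefore specify a scattered set of gain vectors rather than an estimate.

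Our main contribution is a converse covering both possibilities. On a fixed interval of gains, they save at most a bounded number of bits per user (Theorem 1). On a shrinking interval of sufficiently large gains they save nothing: it is asymptotically optimal to quantize for squared error, align on the estimates, and treat the residual as noise (Theorem 2).

The idea is to bound the volume of the set of gains on which a single code works. Within a small cube, a set of large volume contains many nearly orthogonal perturbations of a common vector, at some scale and on some subset of users. After a little side information is revealed, the corresponding combinations of codewords are nearly independent and Gaussian. The aligned sum carries too little information to predict more than a few of them.

Achievable rates for lattice schemes with imperfect gains are studied in [5], [6]. Sufficient accuracies for alignment at high signal-to-noise ratio appear in [7], [8]. The closest converse we know is that of Davoodi and Jafar [9]. It concerns degrees of freedom and assumes a bounded joint density for the gains over time, which excludes constant gains. With finitely many possible constant gains, alignment can in fact survive the uncertainty [10]. For weak, known cross gains, treating interference as noise attains the many-to-one sum capacity [11].

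Our Gaussian approximation is related to Reeves's theorem on random projections of scalar variables [12] and to the Fisher information method of [13], [14]. Here the summands are codewords, which are much longer than $K$ and satisfy no Poincaré inequality. The use of a weak Gaussian observation to remove posterior correlations is a known device, see [15], [16].

Section II gives the model and Section III the achievable rates. Section IV states and proves the main results, with supporting derivations in the appendices.

Logarithms are natural unless marked otherwise, and $C(x):=\frac12\log(1+x)$. Differential entropy is written $\mathsf h(\cdot)$, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

## II. System Model and Problem Statement

We consider the non-cognitive channel of [1],

$$\mathbf y_0=\mathbf x_0+\sum_{k=1}^Kb_k\mathbf x_k+\mathbf z_0,\qquad \mathbf y_k=h\mathbf x_k+\mathbf z_k,\quad 1\le k\le K.$$

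The noises are independent standard Gaussian vectors in $\mathbb R^n$, and $\mathbb E\|\mathbf x_k\|^2\le nP$ for $0\le k\le K$. The numbers $P,h>0$ are fixed throughout. The gain vector $\mathbf b\in[b,b+\Delta]^K$, with $b,\Delta>0$, is constant in time and known to Receiver 0.

**Definition 1.** A scheme with $B$ bits per user consists of at most $2^{KB}$ codes and an arbitrary map assigning one of them to each $\mathbf b$. All terminals learn which code is selected. The messages are independent and uniform, and each transmitter knows only its own. The pair $(R_0,R)$ is achievable if User 0 can have rate $R_0$ and every other user rate $R$, with average error probability tending to zero uniformly in $\mathbf b$ as $n\to\infty$. The closure of the set of achievable pairs is denoted by $\mathcal C_K$.

All regions are taken to be downward closed in $\mathbb R^2$, and $\mathcal A+\varepsilon$ denotes the shift of $\mathcal A$ by $(\varepsilon,\varepsilon)$. We write $\mathcal C_K\to\mathcal A$ if, for every $\varepsilon>0$ and all large $K$,

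$$\mathcal C_K\subseteq\mathcal A+\varepsilon\quad\text{and}\quad\mathcal A\subseteq\mathcal C_K+\varepsilon .$$

The parameters $B,b,\Delta$ may depend on $K$ unless they are declared fixed. The quality of the description is measured by

$$\kappa_K:=\frac{K\Delta^2\,4^{-B}}{2\pi e},\qquad\text{so that}\qquad \Delta^K2^{-KB}=\Big(\frac{2\pi e\kappa_K}{K}\Big)^{K/2}. \tag{2}$$

Asymptotically, $\kappa_K$ is the squared radius of a ball whose volume is that of an average quantization cell.

## III. Extensions of Conventional Coding Schemes

Time division needs no knowledge of the cross gains. If all interferers share a fraction $\tau\in[0,1]$ of the time and User 0 takes the rest, we obtain

$$R_0\le(1-\tau)\,C\Big(\frac{P}{1-\tau}\Big),\qquad R\le\tau\, C\Big(\frac{h^2P}{\tau}\Big). \tag{3}$$

Let $\mathcal T_{\rm TD}$ be the union of these regions.

The second scheme applies the scaled lattices of [1] to quantized gains. A *power allocation* is a finitely supported random pair $(p_0,p)$ of nonnegative numbers with $\mathbb Ep_0\le P$ and $\mathbb Ep\le P$. Its values are used by time sharing. For $\kappa\ge0$, its rate pair is

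$$\Big(\mathbb E\,C\Big(\frac{p_0}{1+\kappa p}\Big),\ \mathbb E\,C(h^2p)\Big). \tag{4}$$

Let $\mathcal T(\kappa)$ be the smallest closed region containing all such pairs.

**Proposition 1.** *Suppose that $K\to\infty$, $K\Delta^2\to\infty$ and $\limsup\kappa_K\le\kappa<\infty$. Fix a power allocation that satisfies, for all large $K$,*

$$b^2p\ge(1+h^2p)(1+p_0+\kappa p)\quad\text{whenever }p_0p>0. \tag{5}$$

*Then, for every $\varepsilon>0$, the pair (4) lies in $\mathcal C_K+\varepsilon$ for all large $K$.*

The proof is in Appendix A. The next lemma, proved in Appendix B, evaluates the region.

**Lemma 1.** *Let $\kappa>0$.*

*(a) The largest $R_0$ with $(R_0,C(h^2P))\in\mathcal T(\kappa)$ is $C\big(P/(1+\kappa P)\big)$.*

*(b) If $\kappa\ge h^2$, then $\mathcal T(\kappa)$ is the union over $\tau$ of the regions (3), except that for $\tau>\kappa/(1+\kappa)$ the first bound is replaced by*

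$$R_0\le C(P+\kappa P)-\tau\,C(\kappa P/\tau).$$

*(c) The boundary points in (a) and (b) are attained by allocations satisfying (5) if*

$$b^2\ge\frac{(1+P+\kappa P)(1+h^2P)}{P}. \tag{6}$$

The replacement bound in (b) decreases in $\tau$. Hence, for $\kappa\ge h^2$,

$$\mathcal T(\kappa)\subseteq\mathcal T_{\rm TD}+\frac{C((1+\kappa)P)}{1+\kappa}, \tag{7}$$

and the shift vanishes as $\kappa\to\infty$. We also use the elementary bound

$$C(x/\theta)\le C(x)+\tfrac12\log(1/\theta),\qquad 0<\theta<1. \tag{8}$$

It implies $\mathcal T(\theta\kappa)\subseteq\mathcal T(\kappa)+\frac12\log(1/\theta)$.

## IV. Capacity Results for Many Users

### A. Main Results

**Theorem 1.** *Fix $b,\Delta>0$ and let $K\to\infty$.*

*(a) If $B-\frac12\log_2K\to-\infty$, then $\mathcal C_K\to\mathcal T_{\rm TD}$.*

*(b) If $B-\frac12\log_2K\to+\infty$ and (1) holds, then*

$$\mathcal C_K\to\{R_0\le C(P),\ R\le C(h^2P)\}.$$

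**Theorem 2.** *Let $K\to\infty$, $B\to\infty$ and $\Delta\to0$, with $b\Delta\le1$ and $\kappa_K\to\kappa\in(0,\infty)$.*

*(a) For every $\varepsilon>0$, we have $\mathcal C_K\subseteq\mathcal T(\kappa)+\varepsilon$ for all large $K$.*

*(b) If $b\to\infty$, or if (6) holds and $\kappa\ge h^2$, then $\mathcal C_K\to\mathcal T(\kappa)$.*

*(c) If (6) holds, the largest $R_0$ for which $(R_0,C(h^2P))$ is a limit of points of $\mathcal C_K$ is*

$$\frac12\log\Big(1+\frac{P}{1+\kappa P}\Big).$$

Both converses follow from a statement about a single code, which is uniform in the block length and the number of users.

**Theorem 3.** *For all $P,\kappa,\varepsilon>0$ there is $\Delta_0>0$ such that the following holds for all $n$, $K$ and $\Delta\le\Delta_0$. Let $G\subseteq[-2/\Delta,2/\Delta]^K$ be a measurable set contained in an axis-parallel cube of side $\Delta$, with*

$$\operatorname{Vol}(G)\ge(2\pi e\kappa/K)^{K/2}.$$

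*Let $\mathbf x_0,\dots,\mathbf x_K$ be independent, finitely supported inputs satisfying the power constraint. Suppose that $I(\mathbf x_k;\mathbf y_k)\ge nR$ for all $k\ge1$, and that $I(\mathbf x_0;\mathbf y_0)\ge nR_0$ for every $\mathbf b\in G$. Then $(R_0,R)\in\mathcal T(\kappa)+\varepsilon$.*

We add some comments on these results.

- Theorem 1(a) includes $B=0$ and holds however large the fixed gain $b$ is. Thus (1) is independent of $K$ only at the price of channel knowledge that grows with $K$.
- The boundary of $\mathcal T(\kappa)$ is explicit for $\kappa\ge h^2$, by Lemma 1. At $\kappa=0$, condition (6) becomes (1).
- Allowing outage does not help. If reliability is required only on a fraction $e^{-o(K)}$ of the cube, the volumes in Section IV-D change by a factor $e^{-o(K)}$, and both converses remain valid.
- We do not determine the region inside the transition window for fixed $\Delta$. For fixed $b$ and $\kappa<h^2$, Theorem 2 gives an outer bound and a corner point, but not the whole region. Cognitive messages are not treated.

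### B. A Central Limit Theorem for Codewords

Let $\mathbf x_1,\dots,\mathbf x_K$ be independent, finitely supported and power constrained. A weighted sum of them need not be close to Gaussian, even after noise is added, since codewords of very small rate can all be decoded. We remove this obstruction by revealing

$$\mathbf v_k=\sqrt\alpha\,\mathbf x_k+\mathbf n_k,\qquad \mathbf v=(\mathbf v_1,\dots,\mathbf v_K),$$

with a small $\alpha>0$. Here and below, newly introduced noise vectors are independent and standard Gaussian.

Put $\tilde{\mathbf x}_k=\mathbf x_k-\mathbb E[\mathbf x_k|\mathbf v_k]$ and $\mathbf M_k=\mathbf M_k(\alpha)=\mathbb E\,\tilde{\mathbf x}_k\tilde{\mathbf x}_k^T$. This matrix is nonincreasing in $\alpha$. Comparison with the estimators $\mathbf v_k/\sqrt\alpha$ and $\mathbf 0$ gives

$$\mathbf M_k\preceq\mathbf I/\alpha,\qquad\operatorname{tr}\mathbf M_k\le nP. \tag{9}$$

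For deterministic $\mathbf c,\mathbf f\in\mathbb R^K$, define

$$\mathbf t=\sum_kc_k\mathbf x_k+\mathbf z',\qquad\mathbf u=\sum_kf_k\tilde{\mathbf x}_k+\mathbf z,$$

$$D(\mathbf c,\mathbf f,\alpha)=\frac12\log\det\Big(2\pi e\Big(\mathbf I+\sum_kf_k^2\mathbf M_k\Big)\Big)-\mathsf h(\mathbf u|\mathbf v,\mathbf t).$$

The first term of $D$ is the entropy of a Gaussian vector with the covariance of $\mathbf u$, so $D\ge0$. In the application, $\mathbf t$ is the aligned interference and $\mathbf u$ is the residual.

**Lemma 2.** *Let $(\mathbf c,\mathbf f)$ be a pair of bounded random vectors, and let $\alpha$ be independent of them and uniform on $[\gamma,2\gamma]$, where $0<\gamma\le1$. Put*

$$\mu_2=\Big(\mathbb E\Big(\sum_kf_k^2\Big)^2\Big)^{1/2},\qquad\mu_4=\Big(\mathbb E\Big(\sum_kf_k^4\Big)^2\Big)^{1/2},\qquad\boldsymbol\Gamma=\mathbb E[\mathbf f\mathbf f^T|\mathbf c].$$

*Then, for every $n$ and every integer $L\ge1$,*

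$$\frac1n\,\mathbb ED(\mathbf c,\mathbf f,\alpha)\le\frac{C(P\,\mathbb E\|\mathbf c\|^2)}{L}+\frac{3PL^2}{\gamma^2}\Big((1+\mu_2)\mu_4+\mathbb E\|\boldsymbol\Gamma\|^2\Big).$$

The proof is in Appendix C. The entries of $\mathbf f$ may be dependent, which is what allows us to handle arbitrary quantization cells.

### C. Proof of Theorem 3

Fix $\theta\in(0,1)$ with $\frac12\log(1/\theta)\le\varepsilon/2$. Put $\kappa_1=\sqrt\theta\,\kappa$ and $\gamma=\min\{1,\varepsilon/P\}$. All implied constants below depend only on $P,\kappa,\varepsilon$.

*Step 1: Choosing a scale.* Let $\mathbf b$ be uniform on $G$, and observe it through $\mathbf o_t=\sqrt t\,\mathbf b+\mathbf g$, where $\mathbf g$ is standard Gaussian in $\mathbb R^K$. Write

$$\boldsymbol\Sigma_t=\operatorname{Cov}(\mathbf b|\mathbf o_t),\qquad m(t)=\mathbb E\operatorname{tr}\boldsymbol\Sigma_t .$$

We use the identities [17], [18]

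$$I(\mathbf b;\mathbf o_t)=\frac12\int_0^tm(t')\,dt',\qquad m'(t)=-\mathbb E\|\boldsymbol\Sigma_t\|^2,$$

and the bound $m(t)\le\min\{K\Delta^2/4,\ K/t\}$.

The Gaussian maximum entropy bound gives $\mathsf h(\mathbf b|\mathbf o_t)\le\frac K2\log(2\pi e\,m(t)/K)$. Since $\mathsf h(\mathbf b)=\log\operatorname{Vol}(G)$, we obtain

$$\int_0^tm(t')\,dt'\ge K\log\frac{\kappa}{m(t)}. \tag{10}$$

In particular $m(0)\ge\kappa$, so there is a $t^*$ with $m(t^*)=\kappa_1$.

Suppose that $m(t)<K/(t\log^2t)$ on the possibly empty interval $[1/\Delta,t^*]$. Then

$$\int_0^{t^*}m(t)\,dt\le K\Big(\frac\Delta4+\frac1{\log(1/\Delta)}\Big).$$

For small $\Delta_0$, this contradicts (10). Hence there is an $s\ge1/\Delta$ such that

$$m(s)\ge\max\Big\{\kappa_1,\ \frac K{s\lambda}\Big\},\qquad\lambda:=\log^2s. \tag{11}$$

Moreover, $\int_{s/2}^s\mathbb E\|\boldsymbol\Sigma_t\|^2dt\le m(s/2)\le2K/s$. We can therefore fix $t\in[s/2,s]$ with

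$$\mathbb E\|\boldsymbol\Sigma_t\|^2\le4K/s^2. \tag{12}$$

Put $\hat{\mathbf b}=\mathbb E[\mathbf b|\mathbf o_t]$ and $\boldsymbol\xi=\mathbf b-\hat{\mathbf b}$. Since $\boldsymbol\xi=(\mathbb E[\mathbf g|\mathbf o_t]-\mathbf g)/\sqrt t$, we have

$$\mathbb E\xi_k^4=O(s^{-2}),\qquad\mathbb E\xi_k^8=O(s^{-4}). \tag{13}$$

*Step 2: Choosing a subset of users.* Let $\rho=\kappa_1/m(t)$. By (11) and the monotonicity of $m$, we have $\rho\le1$ and $\rho K\le\kappa_1s\lambda$. Form a set $J$ by including each interferer with probability $\rho$, independently of everything else. Define

$$c_k=\frac{\hat b_k}{\sqrt{1-\theta}}\,1\{k\in J\},\qquad f_k=\frac{\xi_k}{\sqrt\theta}\,1\{k\in J\}.$$

Since $\mathbb E|J|^2=O(s^2\lambda^2)$, the Cauchy–Schwarz inequality and (13) give

$$\mu_2=O(\lambda),\qquad\mu_4=O(\lambda/s).$$

The vector $\mathbf c$ is a function of $(\mathbf o_t,J)$. Given this pair, the second moment matrix of $\mathbf f$ is $\boldsymbol\Sigma_t/\theta$ restricted to $J\times J$. Each entry is retained with probability at most $\rho$. Jensen's inequality and (12) thus yield

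$$\mathbb E\|\boldsymbol\Gamma\|^2\le\rho\,\theta^{-2}\,\mathbb E\|\boldsymbol\Sigma_t\|^2=O(\lambda/s).$$

Finally, $|\hat b_k|\le2/\Delta\le2s$, so $C(P\,\mathbb E\|\mathbf c\|^2)=O(\log s)$. Lemma 2 with $L=\lceil s^{1/3}\rceil$ and Markov's inequality give

$$\Pr\{D(\mathbf c,\mathbf f,\alpha)>n\varepsilon/2\}=O(\lambda^2s^{-1/3}). \tag{14}$$

On the other hand, $\mathbb E\|\mathbf f\|^2=\kappa/\sqrt\theta$. By the Paley–Zygmund inequality,

$$\Pr\{\|\mathbf f\|^2\ge\kappa\}\ge\frac{(1-\sqrt\theta)^2\kappa^2}{\theta\mu_2^2}=\Omega(\lambda^{-2}). \tag{15}$$

As $s\ge1/\Delta_0$, the probability in (15) exceeds that in (14) when $\Delta_0$ is small. We can therefore fix a realization of $(\mathbf b,\mathbf o_t,J,\alpha)$ such that

$$\mathbf b\in G,\qquad\|\mathbf f\|^2\ge\kappa,\qquad D(\mathbf c,\mathbf f,\alpha)\le n\varepsilon/2.$$

*Step 3: Bounding the rates.* Write $\mathbf z_0=\sqrt{1-\theta}\,\mathbf z'+\sqrt\theta\,\mathbf z$. Then

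$$\mathbf y_0=\mathbf x_0+\sqrt{1-\theta}\,\mathbf t+\sqrt\theta\Big(\sum_kf_k\mathbf x_k+\mathbf z\Big)+\sum_{k\ge1,\,k\notin J}b_k\mathbf x_k.$$

The last sum is independent of the other terms, so deleting it cannot decrease $I(\mathbf x_0;\mathbf y_0)$. Next reveal $(\mathbf v,\mathbf t)$, which is independent of $\mathbf x_0$. Put $\mathbf Q=\operatorname{Cov}(\mathbf x_0)$ and $\mathbf M=\sum_kf_k^2\mathbf M_k/\|\mathbf f\|^2$. Then

$$\begin{aligned}nR_0&\le\mathsf h(\mathbf x_0/\sqrt\theta+\mathbf u\,|\,\mathbf v,\mathbf t)-\mathsf h(\mathbf u|\mathbf v,\mathbf t)\\&\le\frac12\log\frac{\det(\mathbf I+\|\mathbf f\|^2\mathbf M+\mathbf Q/\theta)}{\det(\mathbf I+\|\mathbf f\|^2\mathbf M)}+\frac{n\varepsilon}2.\end{aligned} \tag{16}$$

For each interferer, since $\alpha\le2\gamma$,

$$nR\le I(\mathbf x_k;\mathbf v_k)+I(\mathbf x_k;\mathbf y_k|\mathbf v_k)\le n\gamma P+\tfrac12\log\det(\mathbf I+h^2\mathbf M_k).$$

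By concavity of $\log\det$, this remains true with $\mathbf M$ in place of $\mathbf M_k$.

Choose an orthonormal eigenbasis of $\mathbf M$, with eigenvalues $p_i$. Let $q_i$ be the diagonal entries of $\mathbf Q$ in this basis. Both sequences have average at most $P$. Applying Hadamard's inequality and (8) to (16), and using $\|\mathbf f\|^2\ge\kappa$, we get

$$R_0\le\frac1n\sum_{i=1}^nC\Big(\frac{q_i}{1+\kappa p_i}\Big)+\varepsilon,\qquad R\le\frac1n\sum_{i=1}^nC(h^2p_i)+\varepsilon.$$

The uniform distribution on the pairs $(q_i,p_i)$ is a power allocation, which proves the theorem. ∎

### D. Proofs of Theorems 1 and 2

Let $(R_0,R)$ be achievable, fix $\varepsilon>0$, and take $n$ large. By Fano's inequality, every code that is ever selected satisfies $I(\mathbf x_k;\mathbf y_k)\ge n(R-\varepsilon)$ for $k\ge1$. Associate with each such code the set of gain vectors for which $I(\mathbf x_0;\mathbf y_0)\ge n(R_0-\varepsilon)$. These sets are closed, by continuity of mutual information, and they cover $[b,b+\Delta]^K$. Hence any subcube of side $\Delta'$ meets one of them in volume at least

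$$(\Delta'2^{-B})^K. \tag{17}$$

*Theorem 1(a).* Fix $\kappa\ge h^2$. Choose a constant $\Delta'\le\min\{\Delta,\Delta_0\}$ with $b+\Delta\le2/\Delta'$. Since $K4^{-B}\to\infty$, the volume (17) eventually exceeds $(2\pi e\kappa/K)^{K/2}$. Theorem 3 gives $\mathcal C_K\subseteq\mathcal T(\kappa)+2\varepsilon$ for all large $K$. Now use (7), with $\kappa$ arbitrarily large and $\varepsilon$ arbitrarily small. The inclusion $\mathcal T_{\rm TD}\subseteq\mathcal C_K$ always holds.

*Theorem 1(b).* Here $\kappa_K\to0$. Apply Proposition 1 with $\kappa=0$ and $p_0=p=P$, for which (5) is (1). The single-user capacities give the converse.

*Theorem 2.* Take $\Delta'=\Delta$ in (17). By (2), Theorem 3 eventually applies with $\theta\kappa$ in place of $\kappa$, for any fixed $\theta<1$. Together with (8), this proves (a).

Since $B\to\infty$, we have $K\Delta^2\to\infty$, so Proposition 1 applies. If $b\to\infty$, every fixed allocation eventually satisfies (5). By compactness, finitely many allocations approximate the nonnegative part of $\mathcal T(\kappa)$ within $\varepsilon$. This proves the first case of (b). The second case of (b), and (c), follow in the same way from (a) and the allocations of Lemma 1. ∎

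## Appendix A: Proof of Proposition 1

Fix $\kappa<\kappa''<\kappa'$.

*Describing the gains.* By Rogers and Zong [19], a convex body $A\subset\mathbb R^K$ can be covered by at most

$$O(K\log K)\operatorname{Vol}(A+S)/\operatorname{Vol}(S)$$

translates of a centered ball $S$. Let $A$ be the cube of gains and let $S$ have squared radius $\kappa''$. For every $a>0$,

$$\operatorname{Vol}(A+S)\le\int e^{\pi a^2(\kappa''-\operatorname{dist}(\mathbf y,A)^2)}d\mathbf y=e^{\pi a^2\kappa''}(\Delta+1/a)^K.$$

With $a=(K\Delta^2)^{1/3}/\Delta$, the right side is $\Delta^Ke^{o(K)}$. Also, $\operatorname{Vol}(S)=(2\pi e\kappa''/K)^{K/2}e^{o(K)}$. By (2), at most $2^{KB}$ balls suffice for large $K$. Projecting their centers onto the cube preserves the covering. The description thus supplies $\hat{\mathbf b}$ with $\hat b_k\ge b$ and error $\boldsymbol\xi=\mathbf b-\hat{\mathbf b}\in S$.

Choose a finite set $E$ of vectors of squared norm at most $\kappa'$ whose convex hull contains $S$. This set does not depend on $n$.

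*Lattices.* We use the following standard facts ([20], [21, Theorem 2], [4, Lemma 8]). Given finitely many values $\sigma>0$, there are lattices $\Lambda_\sigma\subset\mathbb R^n$ with $\Lambda_\sigma\subseteq\Lambda_{\sigma'}$ for $\sigma\ge\sigma'$, whose Voronoi regions $\mathcal V_\sigma$ have two properties as $n\to\infty$.

1. We have $\operatorname{Vol}(\mathcal V_\sigma)^{2/n}\to2\pi e\sigma$, and the second moment per dimension tends to $\sigma$. After a common scaling by $1-o(1)$, the region $\mathcal V_\sigma$ lies in the ball of squared radius $n\sigma$.
2. Consider a fixed linear combination of independent vectors, each white Gaussian or uniform on one of these regions. If its limiting variance per dimension is less than $\sigma$, it lies in the interior of $\mathcal V_\sigma$ with probability tending to one.

*Coding.* By time sharing, it suffices to treat one value $(p_0,p)$. If $p_0p=0$, single-user codes suffice. Otherwise, take $\kappa'$ close to $\kappa$ and choose positive rates

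$$r_0<C\Big(\frac{p_0}{1+\kappa'p}\Big),\qquad r<C(h^2p)-\frac12\log\frac{1+p_0+\kappa'p}{1+p_0+\kappa p}.$$

With independent uniform dithers $\mathbf d_k$, the inputs are defined by

$$\mathbf x_0=[\mathbf t_0+\mathbf d_0]\bmod\Lambda_{p_0},\qquad\hat b_k\mathbf x_k=[\mathbf t_k+\mathbf d_k]\bmod\Lambda_{\hat b_k^2p}.$$

The messages index the cosets represented by $\mathbf t_0\in\Lambda_{p_0e^{-2r_0}}$ and $\mathbf t_k\in\Lambda_{\hat b_k^2pe^{-2r}}$.

First let $\boldsymbol\xi\in E$. The vector $\mathbf y_0-\sum_{k\ge1}\mathbf d_k$ is a point of $\Lambda_{b^2pe^{-2r}}$ plus $\mathbf x_0+\mathbf w$, where $\mathbf w=\sum_k\xi_k\mathbf x_k+\mathbf z_0$. By (5) and the choice of $r$,

$$1+p_0+\kappa'p<b^2pe^{-2r}.$$

Hence Receiver 0 can decode this lattice point and obtain $\mathbf x_0+\mathbf w$.

It then multiplies by $\nu=p_0/(1+p_0+\kappa'p)$ and subtracts $\mathbf d_0$. The effective noise $(\nu-1)\mathbf x_0+\nu\mathbf w$ has limiting variance at most

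$$\frac{p_0(1+\kappa'p)}{1+p_0+\kappa'p}<p_0e^{-2r_0},$$

so the message of User 0 is decoded. The same scaling argument works at Receiver $k$, since $r<C(h^2p)$.

Each success event at Receiver 0 says that an affine function of $\boldsymbol\xi$ lies in a convex set. Success at all points of $E$ therefore implies success on all of $S$. Take a union bound over $E$, fix good dithers by averaging, and let $\kappa'$ approach $\kappa$. ∎

## Appendix B: Proof of Lemma 1

Put $\ell(p)=C(h^2p)$. For a water level $w>1$, define

$$g(p)=\max_{p_0\ge0}\Big\{C\Big(\frac{p_0}{1+\kappa p}\Big)-\frac{p_0}{2w}\Big\}.$$

The maximizer is $p_0=\max\{w-1-\kappa p,0\}$. The function $g$ is nonnegative, bounded and continuously differentiable. Every allocation satisfies

$$R_0\le\frac P{2w}+\mathbb Eg(p). \tag{18}$$

*(a)* Consider allocations with $\mathbb E\ell(p)\to\ell(P)$. Strict concavity and $\mathbb Ep\le P$ force $p\to P$ in probability. With $w=1+P+\kappa P$, the right side of (18) tends to $C(P/(1+\kappa P))$. The allocation $p_0=p=P$ attains this value.

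*(b)* Fix $\tau\in(0,1]$. Let $p$ equal $p^*=P/\tau$ with probability $\tau$ and zero otherwise, and let User 0 water-fill. Its water level is $w=1+P/(1-\tau)$ if $\tau\le\kappa/(1+\kappa)$, and $w=1+P+\kappa P$ otherwise. This gives the stated rates.

To show optimality, note that for $\kappa\ge h^2$ the ratio

$$\frac{g''(p)}{|\ell''(p)|}=\Big(\frac{p+1/h^2}{p+1/\kappa}\Big)^2\,1\{1+\kappa p<w\}$$

is nonincreasing. Define $\Phi(p)=g(p)+\nu\ell(p)-\zeta p$, where

$$\nu=\frac{\int_0^{p^*}p\,g''(p)\,dp}{\int_0^{p^*}p\,|\ell''(p)|\,dp}>0$$

and $\zeta$ is chosen so that $\Phi'(p^*)=0$. Integration by parts gives $\Phi(0)=\Phi(p^*)$.

Since $\nu$ is a weighted average of the ratio over $[0,p^*]$, the function $\Phi$ is convex up to some point of $[0,p^*]$ and concave afterwards. Thus $\Phi\le\Phi(0)$ everywhere. This also forces $\zeta>0$, because $\ell$ is unbounded. By (18), every allocation satisfies

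$$R_0+\nu R\le\frac P{2w}+\zeta P+\Phi(0),$$

with equality for the allocation above. As $\tau$ varies, its rate $R$ covers $(0,C(h^2P)]$. Together with $R_0\le C(P)$, this determines the region.

*(c)* Whenever $p_0p>0$ in these allocations, we have $p\ge P$ and $1+p_0+\kappa p=1+P+\kappa P$. Hence (6) implies (5). ∎

## Appendix C: Proof of Lemma 2

Let $\mathbf f^{(1)},\dots,\mathbf f^{(L)}$ be conditionally independent copies of $\mathbf f$ given $\mathbf c$. Fix these vectors, $\mathbf c$ and $\alpha$ for now. Put

$$\mathbf a_k=(f_k^{(1)},\dots,f_k^{(L)})^T,\qquad\eta_k=\|\mathbf a_k\|^2,\qquad\mathbf S_l=\sum_k(f_k^{(l)})^2\mathbf M_k.$$

Let $\mathbf Z$ be an $n\times L$ standard Gaussian matrix with columns $\mathbf z^{(l)}$. Let $\mathbf W$ be the matrix with columns $\mathbf S_l\mathbf z^{(l)}$, and set

$$\mathbf U=\sum_k\tilde{\mathbf x}_k\mathbf a_k^T+\mathbf Z.$$

*Step 1: Reduction to a second moment.* The columns $\mathbf u_l$ of $\mathbf U$ satisfy

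$$\sum_l\mathsf h(\mathbf u_l|\mathbf v,\mathbf t)\ge\mathsf h(\mathbf U|\mathbf v)-I(\mathbf U;\mathbf t|\mathbf v).$$

By data processing, $I(\mathbf U;\mathbf t|\mathbf v)\le I(\mathbf x_1,\dots,\mathbf x_K;\mathbf t)\le nC(P\|\mathbf c\|^2)$. This cost is paid only once for all $L$ columns.

Let $\phi$ be the centered Gaussian density with independent columns of covariances $\mathbf I+\mathbf S_l$. These are also the covariances of the $\mathbf u_l$. Hence

$$\sum_lD(\mathbf c,\mathbf f^{(l)},\alpha)\le nC(P\|\mathbf c\|^2)+\mathbb E\log\frac{p(\mathbf U|\mathbf v)}{\phi(\mathbf U)}. \tag{19}$$

For a Gaussian density $\phi$ with covariance $\boldsymbol\Sigma$, the logarithmic Sobolev inequality [22] reads

$$\mathbb E_p\log(p/\phi)\le\tfrac12\mathbb E_p\|\boldsymbol\Sigma^{1/2}\nabla\log(p/\phi)\|^2 .$$

Here $\boldsymbol\Sigma\succeq\mathbf I$, so $\boldsymbol\Sigma^{1/2}$ may be replaced by $\boldsymbol\Sigma$. Since $\nabla\log p(\mathbf U|\mathbf v)=-\mathbb E[\mathbf Z|\mathbf U,\mathbf v]$, the last term of (19) is at most

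$$\frac12\,\mathbb E\Big\|\mathbb E\Big[\sum_k\tilde{\mathbf x}_k\mathbf a_k^T-\mathbf W\,\Big|\,\mathbf U,\mathbf v\Big]\Big\|^2. \tag{20}$$

Define

$$\mathbf x_k^+=\mathbb E[\mathbf x_k\,|\,\mathbf v_k,\ \mathbf x_k\mathbf a_k^T+\mathbf Z],\qquad\mathbf q_k=\mathbf x_k^+-\mathbb E[\mathbf x_k|\mathbf v_k].$$

The pair $(\mathbf U,\mathbf v)$ is a function of $\mathbf v$, $(\mathbf x_j)_{j\ne k}$ and $\mathbf x_k\mathbf a_k^T+\mathbf Z$. By independence of the users, the conditional mean of $\tilde{\mathbf x}_k$ given these variables is $\mathbf q_k$. We may therefore replace each $\tilde{\mathbf x}_k$ in (20) by $\mathbf q_k$. Jensen's inequality then bounds (20) by

$$\frac12\,\mathbb E\Big\|\sum_k\mathbf q_k\mathbf a_k^T-\mathbf W\Big\|^2. \tag{21}$$

*Step 2: One user.* A sufficient statistic for the observations defining $\mathbf x_k^+$ is

$$\sqrt{\alpha+\eta_k}\,\mathbf x_k+\mathbf w_k,\qquad\mathbf w_k=\frac{\sqrt\alpha\,\mathbf n_k+\mathbf Z\mathbf a_k}{\sqrt{\alpha+\eta_k}},$$

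where $\mathbf w_k$ is standard Gaussian. With $\mathbf M_k^+=\mathbf M_k(\alpha+\eta_k)$, it follows that

$$d_k:=\mathbb E\|\mathbf q_k\|^2=\operatorname{tr}(\mathbf M_k-\mathbf M_k^+).$$

When this difference is averaged over $\alpha$, the integral telescopes, giving

$$\mathbb E_\alpha d_k\le\frac1\gamma\int_\gamma^{\gamma+\eta_k}\operatorname{tr}\mathbf M_k(a)\,da\le\frac{\eta_knP}\gamma. \tag{22}$$

The error $\mathbf x_k-\mathbf x_k^+$ is orthogonal to the sufficient statistic, and $\mathbf x_k$ is independent of $\mathbf w_k$. These two facts give

$$\mathbb E[\mathbf x_k^+\mathbf w_k^T]=\sqrt{\alpha+\eta_k}\,\mathbf M_k^+. \tag{23}$$

Expand $\psi(\mathbf w_k)=\mathbb E[\mathbf x_k^+|\mathbf w_k]$ in Hermite polynomials, and note that $\mathbb E[\mathbf x_k^+|\mathbf Z]=\mathbb E[\psi(\mathbf w_k)|\mathbf Z]$. By Mehler's formula, conditioning on $\mathbf Z$ preserves degrees and multiplies the squared norm of the degree $j$ component by $(\eta_k/(\alpha+\eta_k))^j$.

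The constant component is $\mathbb E\mathbf x_k$, which cancels in $\mathbb E[\mathbf q_k|\mathbf Z]$. By (23), the linear component becomes $\mathbf M_k^+\mathbf Z\mathbf a_k$. Since $\mathbb E\|\psi(\mathbf w_k)\|^2\le nP$, the remaining components have total squared norm at most $\eta_k^2nP/\gamma^2$.

Thus $\mathbf r_k:=\mathbb E[\mathbf q_k|\mathbf Z]-\mathbf M_k\mathbf Z\mathbf a_k$ satisfies

$$\mathbb E\|\mathbf r_k\|^2\le\eta_k\|\mathbf M_k-\mathbf M_k^+\|^2+\frac{\eta_k^2nP}{\gamma^2}\le\frac{\eta_kd_k}\gamma+\frac{\eta_k^2nP}{\gamma^2}, \tag{24}$$

where the last step uses $\mathbf 0\preceq\mathbf M_k-\mathbf M_k^+\preceq\mathbf I/\gamma$.

*Step 3: Summing over users.* The matrix in (21) equals $\mathbf A_1+\mathbf A_2+\mathbf A_3$, where

$$\mathbf A_1=\sum_k(\mathbf q_k-\mathbb E[\mathbf q_k|\mathbf Z])\mathbf a_k^T,\qquad\mathbf A_2=\sum_k\mathbf r_k\mathbf a_k^T,\qquad\mathbf A_3=\sum_k\mathbf M_k\mathbf Z\mathbf a_k\mathbf a_k^T-\mathbf W.$$

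We now also average over $\alpha$, $\mathbf c$ and the $\mathbf f^{(l)}$. We use

$$\sum_k\eta_k=\sum_l\|\mathbf f^{(l)}\|^2,\qquad\sum_k\eta_k^2\le L\sum_{l,k}(f_k^{(l)})^4.$$

Given $\mathbf Z$ and the fixed parameters, the summands of $\mathbf A_1$ are independent and centered. By (22),

$$\mathbb E\|\mathbf A_1\|^2\le\mathbb E\sum_k\eta_kd_k\le\frac{nP}\gamma L^2\mu_4.$$

The Cauchy–Schwarz inequality, (22) and (24) give

$$\mathbb E\|\mathbf A_2\|^2\le\frac{2nP}{\gamma^2}\,\mathbb E\Big[\Big(\sum_k\eta_k\Big)\Big(\sum_k\eta_k^2\Big)\Big]\le\frac{2nP}{\gamma^2}L^3\mu_2\mu_4.$$

Column $l$ of $\mathbf A_3$ is $\sum_{l'\ne l}\sum_kf_k^{(l)}f_k^{(l')}\mathbf M_k\mathbf z^{(l')}$. Conditional independence of the copies and (9) give

$$\mathbb E\|\mathbf A_3\|^2=L(L-1)\,\mathbb E\sum_{j,k}\Gamma_{jk}^2\operatorname{tr}(\mathbf M_j\mathbf M_k)\le\frac{nP}\gamma L^2\,\mathbb E\|\boldsymbol\Gamma\|^2.$$

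The average of (21) is at most $\frac32\sum_i\mathbb E\|\mathbf A_i\|^2$. Substitute this into the average of (19), use the concavity of $C$ and $\gamma\le1$, and divide by $nL$. ∎
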